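\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}
\newcommand{\Abs}[1]{\lVert #1\rVert}
\DeclareMathOperator{\topk}{top}

\title{Federated Learning Aggregation:\\ Which Loss-Based Strategies Converge, and at What Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many federated learning algorithms weight the clients according to their current losses, trading accuracy for speed. We determine which of these strategies converge. An analytic strategy converges on all smooth strongly convex problems if and only if it is integrable (it descends some function of the losses) or quasi-monotone (it obeys the weak axiom of revealed preference). Every other one oscillates forever on some two-dimensional problem. For example, FedAvg and $q$-FFL both converge, but for $q\neq1$ every fixed mixture of the two can cycle. We then solve the trade-off between speed, measured by the weighting skew, and accuracy. We compute the exact worst-case error of every analytic strategy, and we find the fastest strategy for a prescribed error. This strategy cycles, and insisting on convergence is costly. With $N$ clients, a convergent analytic strategy must lose a factor $2^{(1+o(1))\sqrt{\log_2N}}$ in speed or in accuracy, and this factor is attained.
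\end{abstract}

\section{Introduction}
A federated server cannot see the clients' data, but it can ask each client how well the current model fits them. These losses are cheap to transmit, so it is natural to let them decide how much each client counts.

\paragraph{Federated learning protocol}
At each round, the server sends a model to $N$ clients. Each client improves it by a few steps of SGD, and the server takes a convex combination of the results. FedAvg \cite{mcmahan} uses fixed coefficients. A \emph{loss-based strategy} computes the coefficients from the clients' current losses.

\paragraph{Model aggregation}
In 2020, Cho, Wang and Joshi \cite{cho} analyzed the selection of clients with high loss. Their bound has a vanishing term, which improves with a quantity called the skew, and an error term which does not vanish. In 2022, Ben Mansour, Carenini, Duplessis and Naccache \cite{source} extended it to aggregation weights and proposed FedWorse, FedBetter and their soft and hybrid variants. They pointed to the lack of a criterion for choosing a strategy, posed the joint optimization of speed and error, and left the convergence of hybrids open. Their bounds, like those of \cite{followup}, do not say whether the iterates converge.

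Convergence is known for strategies designed as gradient methods for a modified objective, such as $q$-FFL \cite{qffl}, ordered SGD \cite{ordered}, tilted losses \cite{term} and superquantiles \cite{super}. In 2026, Boudou et al.\ \cite{boudou} proved that the only functions of the clients' \emph{gradients} that preserve monotonicity are affine, and Wang \cite{wang} found the exact trade-off between conditioning and the bias due to \emph{local steps}. Neither result covers weights that depend on the losses.

\paragraph{Our contribution}
We consider all loss-based strategies at once, in the setting of \cite{source}.
\begin{itemize}
\item We give a necessary and sufficient condition for an analytic strategy to converge (Theorem~\ref{main}). Some strategies always converge although they descend no function of the losses, and mixtures of convergent strategies can cycle (Proposition~\ref{hybrid}).
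\item We replace the error bounds of \cite{cho,source} by an exact worst-case formula (Theorem~\ref{error}), and we find the fastest strategy for each error level (Proposition~\ref{bulk}).
\item We determine how much speed or accuracy a strategy must give up in order to converge (Theorem~\ref{price}).
\end{itemize}

Our two conditions come from consumer theory. Lemma~\ref{test} is a known test for the weak axiom \cite{kms,cf}, and Lemma~\ref{potential} is the classical integrability theorem \cite{hu,debreu}; we include short proofs. The link between the weak axiom and a unique limit parallels an argument of Scarf on market equilibria \cite{kehoe}. Hurwicz and Richter \cite{hr} showed that non-integrability amounts to the existence of closed improving paths. This does not settle our question, since training on convex losses may be unable to follow such paths.

\section{Analysis of loss-based aggregation}

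\subsection{Framework of the analysis}
There are $N\ge2$ clients with losses $F_i:\R^d\to\R$ and weights $p_i>0$ summing to one. The objective $F=\sum_ip_iF_i$ has minimizer $w^\star$ and minimum $F^\star$. The vector $\ell(w)$ of excess losses and the heterogeneity $\Gamma$ are defined by
\[
\ell_i(w)=F_i(w)-\min F_i,\qquad \Gamma=p\cdot\ell(w^\star).
\]
A \emph{strategy} is a Borel map $\alpha$ from $\R_+^N$ to the probability simplex. At round $t$, client $i$ makes $E$ steps of SGD from $w_t$ with learning rate $\eta_t$ and returns $w_t^i$. The server sets
\[
w_{t+1}=\sum_i\alpha_i(\ell(w_t))\,w_t^i .
\]
We also allow random weights in the simplex, drawn before the local steps with conditional mean $\alpha(\ell(w_t))$. This covers client selection. We put $h_t=E\eta_t$ and define the \emph{drift}
\[
V(w)=\sum_i\alpha_i(\ell(w))\nabla F_i(w).
\]

\subsection{Assumptions of the analysis}
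\begin{assumption}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex.
\end{assumption}
\begin{assumption}
Stochastic gradients are conditionally unbiased and lie within distance $\sigma$ of the true gradients.
\end{assumption}
\begin{assumption}
The rates are deterministic, with $0<\eta_t\le1/L$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.
\end{assumption}
An \emph{instance} is such a family $(F_i)$, with any $d,L,\mu$. A \emph{run} is a choice of $w_0$, $E$, rates and noise. The \emph{standard rates} are $h_t=2/(\mu(t+\gamma))$ with $\gamma=2L/\mu$.

Let $X=\R_+^N\setminus\{0\}$ and $X^\circ=(0,\infty)^N$. A strategy is \emph{regular} if its restriction to $X$ extends analytically to a neighborhood of $X$, and $\alpha(x)\cdot x>0$ on $X$. The origin is excluded to allow scale-invariant strategies. Regularity is what ``analytic'' meant above, and we assume it only where stated.

\subsection{Preliminaries}
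All proofs are in the appendix. We write $\Ex_t$ for the expectation given the history up to $w_t$.

\begin{lemma}\label{round}
All iterates stay in a ball $\mathcal B$ on which true and stochastic gradients have norm at most $G$. Both $\mathcal B$ and $G$ depend only on the instance, on $\sigma$ and on a bound for $\Abs{w_0}$. Moreover,
\begin{equation}\label{step}
\Abs{w_{t+1}-w_t}\le Gh_t,\qquad \Abs{\Ex_t[w_{t+1}-w_t]+h_tV(w_t)}\le LGh_t^2 .
\end{equation}
\end{lemma}
We set $C_0=G^2(1+4L/\mu)$. The following two properties of a strategy drive the analysis.
\begin{itemize}
\item $\alpha$ is \emph{quasi-monotone} if, for all $x,y\in\R_+^N$,
\[
\alpha(x)\cdot(y-x)>0\ \Longrightarrow\ \alpha(y)\cdot(y-x)\ge0 .
\]
In words, there are no two loss vectors each of which is strictly better than the other under its own weights.
\item A regular $\alpha$ is \emph{integrable} if $\nabla U=\lambda\alpha$ on $X$ for some $C^2$ function $U$ and some positive function $\lambda$.
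\end{itemize}
Suppose that $\alpha$ has Jacobian $J$ at $x\in X^\circ$, and let $H_x=\{v:\alpha(x)\cdot v=0\}$. We call $\alpha$ \emph{unstable at $x$} if $v^\top Jv<0$ for some $v\in H_x$. We call it \emph{twisted at $x$} if $u^\top Jv\ne v^\top Ju$ for some $u,v\in H_x$.

\begin{lemma}\label{test}
A regular strategy is quasi-monotone if and only if it is nowhere unstable.
\end{lemma}
\begin{lemma}\label{potential}
A regular strategy is integrable if and only if it is nowhere twisted.
\end{lemma}

Finally, we name the possible behaviors.
\begin{itemize}
\item $\alpha$ has a \emph{unique limit} if every instance has a point $w_\alpha$ such that $w_t\to w_\alpha$ almost surely in every run.
\item A regular $\alpha$ is \emph{convergent} if $V(w_t)\to0$ almost surely in every run on every instance. Equivalently, the iterates approach the set of equilibria $\{V=0\}$.
\item $\alpha$ \emph{cycles} if there is an instance with $d=2$ on which every run with $1\le\Abs{w_0}\le2$ does the following, with probability at least $1-C\sum h_t^2$: both $\Abs{w_t}$ and $\Abs{V(w_t)}$ stay bounded away from zero, and $w_t$ winds around the origin infinitely many times.
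\end{itemize}
Here and below, $C$ depends only on the strategy, the instance and $\sigma$. Thus cycling persists with small learning rates, exact gradients and a single local step.

\subsection{Main theorem and corollary}
\begin{theorem}\label{main}
Let $\alpha$ be a strategy.
\begin{enumerate}
\item[(a)] If $\alpha$ is quasi-monotone, it has a unique limit. With the standard rates,
\[
\Ex\Abs{w_T-w_\alpha}^2\le\frac{4C_0}{\mu^2(T+\gamma)} .
\]
\item[(b)] If $\alpha$ is regular and integrable but not quasi-monotone, it is convergent and has no unique limit. On some instance with $d=1$, runs from $w_0=\pm2$ stay in $\pm[\frac12,4]$ with probability at least $1-C\sum h_t^2$.
\item[(c)] If $\alpha$ is regular and neither quasi-monotone nor integrable, it cycles. So does any strategy that is differentiable, unstable and twisted at one point of $X^\circ$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{iff}
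A regular strategy is convergent if and only if it is quasi-monotone or integrable. It has a unique limit if and only if it is quasi-monotone.
\end{corollary}

\begin{remark}
Part (a) needs no continuity, and its constant does not depend on the strategy. In the rest of the theorem, analyticity can be replaced by $C^2$ smoothness whenever the set of twisted points is empty or dense.
\end{remark}

\subsection{Algorithmic consequences of the main results}

\subsubsection{Speed and exact error}
As in \cite{cho,source}, we use the weighting skew and the largest relative weight. For $x\in X$, let
\[
\rho(x)=\frac{\alpha(x)\cdot x}{p\cdot x},\qquad
\Pi(x)=\max_i\frac{\alpha_i(x)}{p_i},\qquad
K=K(\alpha)=\sup_{x\in X}\frac{\Pi(x)}{\rho(x)}\in[1,\infty],
\]
and put $\rho(0)=1$. We call $K$ the \emph{error factor}.

\begin{theorem}\label{error}
\begin{enumerate}
\item[(a)] Let $\alpha$ be any strategy with $K<\infty$. Then $\liminf_tF(w_t)-F^\star\le(K-1)\Gamma$ almost surely. With the standard rates, $T\ge\gamma$ and $\overline\rho=\min_{t<T}\rho(\ell(w_t))$,
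\[
\Ex\Big[\overline\rho\,\Big(\min_{t<T}F(w_t)-F^\star-(K-1)\Gamma\Big)_+\Big]\le\frac{3C_0}{\mu T}.
\]
\item[(b)] Let $\alpha$ be regular and $K'<K(\alpha)$. Some instance with $d=1$ and $\Gamma>0$ has an attracting equilibrium $w$, meaning $V(w)=0<V'(w)$, with $F(w)-F^\star>(K'-1)\Gamma$.
\end{enumerate}
\end{theorem}

So the worst-case error is exactly $(K-1)\Gamma$. For comparison, if all ratios $\alpha_i/p_i$ lie in $[a,b]$, then $K\le b/a$, while the error bound of \cite{source} is $\frac{8L}{3\mu}(b/a-1)\Gamma$. The skew measures speed: it divides the whole vanishing term in (a). It is also exact on the instance $F_i(w)=x_iw^2$, where the drift of a scale-invariant strategy is $\rho(x)$ times that of FedAvg.

\subsubsection{The fastest strategy for a given error}
From here to the end of Section~\ref{pure}, we take $p_i=1/N$. Then
\[
K=\sup_{x\in X}\frac{\Abs{\alpha(x)}_\infty\Abs x_1}{\alpha(x)\cdot x}.
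\]
For real $k\in[0,N]$, the loss carried by the $k$ worst clients is
\[
\topk_k(x)=\max\{a\cdot x:\ a\in[0,1]^N,\ \textstyle\sum_ia_i=k\}.
\]
Given $K_0\ge1$, let $k(x)$ be the least $k$ with $\topk_k(x)=\Abs x_1/K_0$. The strategy FedBulk$(K_0)$ uses the weights $a/k(x)$, where $a$ attains this maximum and ties are broken by index. It averages the fewest clients that carry a share $1/K_0$ of the total loss. The same selection rule is D\"orfler's marking in adaptive finite elements \cite{dorfler}. We write FedBulk for FedBulk$(2)$.

\begin{proposition}\label{bulk}
FedBulk$(K_0)$ has error factor at most $K_0$. Among all strategies with error factor at most $K_0$, it has the largest skew at every $x\in X$ simultaneously. For $N\ge3$, FedBulk cycles.
\end{proposition}

\subsubsection{The price of convergence}
We now ask how close a convergent strategy can come to FedBulk. Define the \emph{slowdown}
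\[
S=S(\alpha)=\sup_{x\in X}\frac{\rho_{\mathrm{FedBulk}}(x)}{\rho_\alpha(x)} .
\]
Taking $x=\one$, the all-ones vector, shows that $S\ge1$.

\begin{theorem}\label{price}
\begin{enumerate}
\item[(a)] For every $N$, some regular strategy has $K\le4$ and $S\le3$.
\item[(b)] Let $\alpha$ be regular and convergent, or let it be any quasi-monotone strategy. If $K$ and $S$ are finite, then
\[
N<2\,(33\,n^2S)^n,\qquad\text{where } n=\lfloor\log_2K\rfloor+4 .
\]
\item[(c)] For every $\eps\in(0,1)$, some regular strategy with a unique limit has $K\le2N^\eps$ and $S\le6\cdot2^{1/\eps}$.
\end{enumerate}
Consequently, the infimum of $\max(K,S)$ is at most $4$ over all regular strategies, whereas over the convergent ones it equals
\[
2^{(1+o(1))\sqrt{\log_2N}}\qquad(N\to\infty).
\]
\end{theorem}

In particular, a convergent regular strategy with $K\le2$ has slowdown $\Omega(N^{1/5})$. One with bounded slowdown has error factor $N^{\Omega(1/\log\log N)}$.

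\section{Strategies}

\subsection{Pure strategies}\label{pure}
Suppose that $\alpha(x)$ is always a positive multiple of a subgradient at $x$ of one convex function $U$. Then $\alpha$ is quasi-monotone, because $\alpha(x)\cdot(y-x)>0$ forces $U(y)>U(x)$.

\paragraph{FedWorse$(k)$ and FedSoftWorse}
The first averages the $k$ worst clients, and the second takes $\alpha_i\propto e^{\beta x_i}$ with $\beta>0$. They are subgradients of the convex functions $\topk_k/k$ and $\beta^{-1}\log\sum_ie^{\beta x_i}$, so they have a unique limit. Their error factors are $N/k$ and $N$. For the second value, note that $\rho\ge1$, and consider $x=(s^2+s,s^2,\dots,s^2)$ as $s\to\infty$.\\
\emph{Interpretation:} softening at a fixed temperature does not improve the worst-case error of FedWorse.

\paragraph{FedSoftBetter}
This is the same formula with $\beta<0$. It is integrable and unstable at $\one$, so it falls under Theorem~\ref{main}(b). The vectors $(0,s,\dots,s)$ show that $K=\infty$.\\
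\emph{Interpretation:} it always settles, but the result can depend on the initial model and be arbitrarily poor.

\paragraph{FedSoftBulk}
Take $\alpha_i\propto a_i=x_i/(x_i+\tau)$, where $\tau>0$ is determined by $a\cdot x=\Abs x_1/4$.\\
\emph{Interpretation:} this is a smooth version of FedBulk. It gives Theorem~\ref{price}(a), and therefore it cycles when $N$ is large.

\paragraph{FedScale$(\eps)$}
For each nonempty set $A$ of clients, let $y_A=|A|^{-\eps}\sum_{i\in A}x_i$. Fix an integer $m\ge N$ with $N2^N\le2^{\eps(m-1)}$. Take $\alpha\propto\nabla U$, where $U=(\sum_Ay_A^m)^{1/m}$.\\
\emph{Interpretation:} this is a smooth version of FedWorse$(k)$, with $k$ chosen at each round to maximize $k^{-\eps}\topk_k(x)$. It gives Theorem~\ref{price}(c).

\subsection{Hybrid strategies}
We return to general $p$ and mix FedAvg with weights given by a positive function $\varphi$:
\begin{equation}\label{mix}
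\alpha_i(x)=(1-\theta)p_i+\theta\,\frac{p_i\varphi(x_i)}{\sum_jp_j\varphi(x_j)} .
\end{equation}

\begin{proposition}\label{hybrid}
Let $N\ge3$ and $0<\theta<1$.
\begin{enumerate}
\item[(i)] For $\varphi(s)=e^{\beta s}$, the hybrid is convergent. It has a unique limit if and only if $\beta\ge0$.
\item[(ii)] For $\varphi(s)=\log(1+e^s)$ and $\theta=\frac12$, the hybrid has a unique limit but is not integrable.
\item[(iii)] For $\varphi(s)=(c+s)^q$ with $c>0$ and $q\notin\{0,1\}$, the hybrid cycles.
\end{enumerate}
\end{proposition}

For $q>0$, case (iii) uses the weights of $q$-FFL with an offset $c$. Both ends $\theta=0$ and $\theta=1$ then have a unique limit, and every mixture in between cycles.

Hybrids that change with time are not subject to Theorem~\ref{price}(b). For example, running FedBulk and then switching to FedAvg gives Theorem~\ref{error}(a) in the first phase and convergence to $w^\star$ in the second. This supports the use of switching proposed in \cite{source}.

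\section{Conclusion and discussion}
\paragraph{Contribution}
A regular loss-based strategy can converge for exactly two reasons, and both can be read from its Jacobian. Its worst-case error has a closed form. The best trade-off between speed and accuracy is achieved by a strategy that does not converge, and convergence costs a factor $2^{(1+o(1))\sqrt{\log_2N}}$.

\paragraph{Limitation}
Our strategies have no memory, and the classification does not decide every discontinuous one, such as the hard version of FedBetter. The negative results are worst-case: the instances may be ill-conditioned, and the cycles may have small amplitude in the losses. Speed is measured by the skew, so Theorem~\ref{price} is not a minimax bound on the number of rounds. Its lower bound is informative only for large $N$. We ran no experiments.

\paragraph{Further work}
The next step is to classify strategies that use past losses. It would also be useful to know the price of convergence for a fixed condition number, and whether Theorem~\ref{price}(b) holds for all continuous strategies that converge.

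\appendix
\section{Complete proofs}
A convex function is called smooth if its gradient is Lipschitz. Averaging the strong convexity inequalities of the $F_i$ gives, for all $w$ and $z$,
\begin{equation}\label{key}
\pscal{V(w)}{w-z}\ge\alpha(\ell(w))\cdot(\ell(w)-\ell(z))+\tfrac\mu2\Abs{w-z}^2 .
\end{equation}

\subsection{Proof of preliminary lemmas}
\begin{proof}[Proof of Lemma~\ref{round}]
Let $g_0=\max_i\Abs{\nabla F_i(0)}+\sigma$. An exact gradient step with $\eta\le1/L$ is a $(1-\eta\mu)$-contraction. So a local step from $w$ ends at norm at most $(1-\eta\mu)\Abs w+\eta g_0$. A centered ball of radius $R\ge\max(\Abs{w_0},g_0/\mu)$ is therefore invariant, and we can take $G=g_0+LR$. Local iterates stay within $Gh_t$ of $w_t$, so their true gradients are within $LGh_t$ of $\nabla F_i(w_t)$. Unbiasedness gives \eqref{step}.
\end{proof}

We record two consequences of \eqref{step}. If $P$ has a Lipschitz gradient on $\mathcal B$, then
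\begin{equation}\label{taylor}
P(w_{t+1})=P(w_t)-h_t\pscal{\nabla P(w_t)}{V(w_t)}+m_t+O(h_t^2),
\end{equation}
where the $m_t=O(h_t)$ are martingale differences and the constants are deterministic. In particular, $\sum m_t$ converges almost surely. Also, if $\Abs{w_t-z}\le2G/\mu$, then
\begin{equation}\label{dist}
\Ex_t\Abs{w_{t+1}-z}^2\le\Abs{w_t-z}^2-2h_t\pscal{V(w_t)}{w_t-z}+C_0h_t^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{test}]
If $v\in H_x$ and $v^\top Jv<0$, the points $x\pm sv$ violate quasi-monotonicity for small $s>0$.

Conversely, a violating pair lies in $X$, and by continuity we can move it into $X^\circ$. Put $g(s,x,v)=\alpha(x+sv)\cdot v$. There is then a nonempty open set $\mathcal O$ of pairs $(x,v)$ with $x,x+v\in X^\circ$ and $g(0,x,v)>0>g(1,x,v)$. The derivative of $g$ in the direction $(0,-s\one,\one)$ is $\alpha\cdot\one=1$, so $\{g=0\}$ is a smooth hypersurface of $(0,1)\times\mathcal O$. By Sard's theorem, its projection to $\mathcal O$ has a regular value $(x,v)$. For this pair, all zeros of $s\mapsto g(s,x,v)$ are simple. At the first zero, $v\in H_{x+sv}$ and $v^\top Jv=\partial_sg<0$.
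\end{proof}

\begin{proof}[Proof of Lemma~\ref{potential}]
If $\nabla U=\lambda\alpha$, then $\lambda=\nabla U\cdot\one$ is $C^1$. For $u,v\in H_x$ we get $\lambda\,u^\top Jv=u^\top\nabla^2U\,v$, which is symmetric.

Conversely, for $x\in X$ consider the path
\[
\Psi(s,x)=(1-s)x+z(s)\one,\qquad \dot z=\alpha(\Psi)\cdot x,\quad z(0)=0 .
\]
We have $\dot z(0)>0$ and $0\le\dot z\le\max_ix_i$. So the solution exists on $[0,1]$, and $\Psi\in X^\circ$ for $s>0$. The function $U(x)=z(1)$ is $C^2$ near $X$, by smooth dependence on parameters. By construction, $\alpha(\Psi)\cdot\dot\Psi=0$.

Take $x\in X^\circ$ and a direction $v$. Put $\chi=D_x\Psi\,v$ and $r=\alpha(\Psi)\cdot\chi$, and evaluate $J$ at $\Psi$. Differentiating $\alpha(\Psi)\cdot\dot\Psi=0$ in $x$ gives $\alpha(\Psi)\cdot\dot\chi=-\dot\Psi^\top J\chi$. Hence
\[
\dot r=\chi^\top(J-J^\top)\dot\Psi=r\,\one^\top(J-J^\top)\dot\Psi .
\]
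The second equality holds because $\chi-r\one$ and $\dot\Psi$ lie in $H_\Psi$, and $\alpha$ is not twisted. Now $r(0)=\alpha(x)\cdot v$ and $r(1)=\nabla U(x)\cdot v$. Therefore $\nabla U=\lambda\alpha$ with $\lambda=\exp\int_0^1\one^\top(J-J^\top)\dot\Psi\,ds$. Both formulas extend to $X$ by continuity.
\end{proof}

The negative results need three more lemmas.

\begin{lemma}[Trapping]\label{trap}
Let $P$ be a polynomial and $a<b$. Suppose that $\pscal{\nabla P}{V}\ge0$ on $\{a\le P\le b\}$ and that $P(w_0)\le a$. Then $P(w_t)\le b$ for all $t$, with probability $1-O(\sum h_t^2)$.
\end{lemma}
\begin{proof}
Put $\Sigma=\sum h_t^2$. Suppose that $t$ is the first time with $P(w_t)>b$, and let $s<t$ be the last earlier time with $P(w_s)\le a$. Summing \eqref{taylor} from $s$ to $t-1$ gives
\[
b-a\le O(\sqrt\Sigma+\Sigma)+2\sup_n\Big|\sum_{r<n}m_r\Big| .
\]
If $\Sigma$ is below a fixed threshold, the supremum must exceed $(b-a)/4$. By Doob's inequality this has probability $O(\Sigma)$. Above the threshold, the claim is trivial.
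\end{proof}

\begin{lemma}[Prescribing the minimum]\label{extend}
Let $f$ be smooth and strongly convex. Suppose that $f>0$ and $\pscal{\nabla f}{e}<0$ on a closed ball $\mathcal D$, for some vector $e$. Then some smooth strongly convex function with minimum $0$ agrees with $f$ on $\mathcal D$.
\end{lemma}
\begin{proof}
Choose $c>0$ with $\pscal{\nabla f}{e}\le-2c$ on $\mathcal D$. For small $\nu>0$, the function $f_\nu=f-\frac\nu2\Abs\cdot^2$ is convex and $\pscal{\nabla f_\nu}{e}\le-c$ on $\mathcal D$. With $f_\nu^*$ its convex conjugate, let
\[
g(w)=\sup\{\pscal yw-f_\nu^*(y):\ \pscal ye\le-c\}.
\]
As the conjugate of a closed strongly convex function, $g$ is convex and smooth. It equals $f_\nu$ on $\mathcal D$, and $\pscal{\nabla g}{e}\le-c$ everywhere. For $\xi>0$, the function
\[
g_\xi=g+\tfrac\nu2\Abs\cdot^2+\xi\operatorname{dist}(\cdot,\mathcal D)^2
\]
is smooth, strongly convex and equal to $f$ on $\mathcal D$.

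Fix $z\in\mathcal D$ and $s>f(z)/c$. Then $g(z+se)\le f(z)-cs<0$, so $\min g_\xi<0$ when $\nu$ and $\xi$ are small. Keep such a $\nu$. The map $\xi\mapsto\min g_\xi$ is concave, hence continuous, and it tends to $\min_{\mathcal D}f>0$ as $\xi\to\infty$. So it vanishes for some $\xi$.
\end{proof}

\begin{lemma}[Realization]\label{realize}
Let $\alpha$ have Jacobian $J$ at $x\in X^\circ$. Let $B$ be an $N\times d$ matrix with columns in $H_x$ and no zero row, and put $M=B^\top JB$. Let $\psi$ be a function such that $\phi(w)=\psi(w)-\frac12w^\top Mw$ is smooth and strongly convex. Then there are instances, indexed by small $\eps>0$, for which
\[
\eps^{-2}V(w)\longrightarrow\nabla\psi(w)+\tfrac12(M-M^\top)w\qquad(\eps\to0)
\]
uniformly on $\Abs w\le4$.
\end{lemma}
\begin{proof}
For small $\eps$, Lemma~\ref{extend} applies on this ball to $x_i+\eps(Bw)_i+\eps^2\phi(w)$, with $e$ the opposite of the $i$-th row of $B$. We obtain an instance with $\ell(w)=x+\eps Bw+\eps^2\phi(w)\one$ on the ball. Since $B^\top\alpha(x)=0$,
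\[
V(w)=\eps B^\top\alpha(\ell(w))+\eps^2\nabla\phi(w)=\eps^2\big(Mw+\nabla\phi(w)+o(1)\big).\qedhere
\]
\end{proof}

\subsection{Proof of the main result (Theorem~\ref{main})}
\paragraph{Part (a).}
By quasi-monotonicity and \eqref{key}, all $w,z$ satisfy
\begin{equation}\label{either}
\max\{\pscal{V(w)}{w-z},\ \pscal{V(z)}{z-w}\}\ge\tfrac\mu2\Abs{w-z}^2 .
\end{equation}
For $0<\delta\le1$, let $V_\delta(w)$ be the average of $V$ over the ball of radius $\delta$ around $w$. It is continuous, and $\pscal{V_\delta(w)}{w}\ge\mu\Abs w^2-(L+g_0)\Abs w$. By Brouwer's theorem it has a zero, in a ball that does not depend on $\delta$. Let $w_\alpha$ be the limit of such zeros along a sequence $\delta\to0$.

Fix $w\ne w_\alpha$. The function $\pscal{V(\cdot)}{w_\alpha-w}$ has mean zero on the $\delta$-ball around each of these zeros. So there are points $z_\delta\to w_\alpha$ with $\pscal{V(z_\delta)}{w_\alpha-w}\le0$. As $V$ is locally bounded, $\limsup\pscal{V(z_\delta)}{z_\delta-w}\le0$. For small $\delta$, inequality \eqref{either} with $z=z_\delta$ must therefore hold through its first term. In the limit,
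\begin{equation}\label{minty}
\pscal{V(w)}{w-w_\alpha}\ge\tfrac\mu2\Abs{w-w_\alpha}^2\qquad\text{for all }w .
\end{equation}

Let $P_t=\Abs{w_t-w_\alpha}^2$. By \eqref{taylor} and \eqref{minty}, almost surely $P_t$ converges and $\sum h_tP_t<\infty$. Hence $P_t\to0$. Inequality \eqref{minty} also gives $\Abs{w_t-w_\alpha}\le2G/\mu$. With the standard rates and $s=t+\gamma\ge2$, inequality \eqref{dist} then gives
\[
\Ex P_{t+1}\le(1-2/s)\,\Ex P_t+4C_0/(\mu s)^2 .
\]
The stated bound holds at $t=0$, since $P_0\le4G^2/\mu^2$. It follows for all $t$ by induction, because $(s-1)/s^2\le1/(s+1)$.

\paragraph{Part (b): convergence.}
If $\Gamma=0$, then $\ell(w^\star)=0$, and \eqref{key} gives \eqref{minty} with $w_\alpha=w^\star$. So $w_t\to w^\star$, where all gradients vanish.

If $\Gamma>0$, then $\ell(\mathcal B)$ is a compact subset of $X$. On $\mathcal B$, the drift $V$ is Lipschitz, and $U\circ\ell$ has the Lipschitz gradient $(\lambda\circ\ell)V$, with $\lambda\circ\ell$ bounded away from zero. By \eqref{taylor}, $\sum h_t\Abs{V(w_t)}^2<\infty$ almost surely. Moreover, $\Abs{V(w_{t+1})-V(w_t)}\le ch_t$ for some constant $c$. If $\Abs{V(w_t)}\ge2\delta$, the norm thus stays above $\delta$ during rounds whose steps sum to at least $\delta/c$. The tail of the series from $t$ on is then at least $\delta^3/c$. This can happen only for finitely many $t$, so $V(w_t)\to0$.

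\paragraph{A remark on unstable points.}
If $\alpha$ is unstable at $x$, then $\alpha(x)$ is not a vertex of the simplex. Otherwise each $\alpha_i$ would have an extremum at $x$, and $J$ would vanish. So no coordinate vanishes identically on $H_x$. Hence the vectors $b\in H_x$ with $b^\top Jb<0$ and no zero coordinate form a nonempty open subset $\mathcal N_x$ of $H_x$.

We shall use the function
\[
f(u)=\tfrac u2-\max(-1,\min(u,1)).
\]
It satisfies $f(u)=-u/2$ on $[-1,1]$ and $|f(u)|\le|u|/2$ everywhere, and $f(u)+u/2$ is nondecreasing.

\paragraph{Part (b): dependence on the initial model.}
By Lemma~\ref{test}, there is an unstable point $x$. Take $B=b\in\mathcal N_x$, scaled so that $b^\top Jb<-\frac12$, and $\psi(u)=\int_0^uf$. By Lemma~\ref{realize}, some instance has $V<0$ on $[\frac12,1]$ and $V>0$ on $[3,4]$, with the opposite signs on the mirror intervals. Apply Lemma~\ref{trap} with $P(u)=\pm u$.

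\paragraph{Part (c): finding the point.}
The map $R_x=\mathrm{Id}-\one\alpha(x)^\top$ projects onto $H_x$ and is analytic in $x$. The set of unstable points is therefore open, and it is nonempty by Lemma~\ref{test}. Twisted points are those where the analytic matrix $R_x^\top(J-J^\top)R_x$ is nonzero. There is one by Lemma~\ref{potential}, so they are dense in $X^\circ$. Hence some point $x$ is both unstable and twisted. From now on we use nothing else about $\alpha$.

\paragraph{Part (c): building an oscillator.}
Choose $b_1\in\mathcal N_x$ outside the kernel of the form $J-J^\top$ on $H_x$, which is a proper subspace. Choose $b_2\in H_x$ with $b_2^\top Jb_1-b_1^\top Jb_2=2$. Let $B$ have columns $sb_1$ and $b_2/s$, and write $w=(u,v)$. Then $\frac12(M-M^\top)w=(-v,u)$ for every $s>0$.

Take $\psi(w)=\int_0^uf+v^2/8$, so that
\[
\phi(w)=\Big(\int_0^uf+\frac{u^2}4\Big)+\Big(-\frac{u^2}4+\frac{v^2}8-\frac12w^\top Mw\Big).
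\]
The first bracket is convex and smooth. As $s\to\infty$, we have $M_{11}\to-\infty$ and $M_{22}\to0$, while $M_{12}$ and $M_{21}$ stay fixed. So the second bracket is positive definite for some large $s$, which we fix. By Lemma~\ref{realize}, $\eps^{-2}V$ tends uniformly on $\Abs w\le4$ to
\[
W(u,v)=\big(f(u)-v,\ u+v/4\big).
\]
This is a piecewise linear FitzHugh--Nagumo field \cite{fitzhugh}. Let $Q(w)=u^2+\frac34uv+v^2\ge\frac58\Abs w^2$. Direct computation gives
\begin{align*}
\pscal{\nabla Q}{W}&=-Q/4\qquad\text{when }|u|\le1,\\
\pscal wW&=uf(u)+v^2/4\ \ge\ \Abs w^2/4-1,\\
\pscal{(-v,u)}{W}&=\Abs w^2+uv/4-vf(u)\ \ge\ \tfrac58\Abs w^2 .
\end{align*}
Note that $Q\le\frac12$ implies $\Abs w<1$. Let $\mathcal A=\{Q\ge\frac14,\ \Abs w\le4\}$. For a small fixed $\eps$, we obtain
\begin{gather*}
\pscal{\nabla Q}V\le0\ \text{ on }\{\tfrac14\le Q\le\tfrac12\},\qquad
\pscal wV\ge0\ \text{ on }\{3\le\Abs w\le4\},\\
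\pscal{(-v,u)}V\ge\tfrac{\eps^2}2\Abs w^2\ \text{ on }\mathcal A .
\end{gather*}

Let $1\le\Abs{w_0}\le2$. Apply Lemma~\ref{trap} to $-Q$ and to $\Abs w^2$. With probability at least $1-C\sum h_t^2$, the run stays in $\mathcal A$, where $\Abs w$ and $\Abs{V(w)}$ are bounded away from zero.

The polar angle has gradient $(-v,u)/\Abs w^2$. For large $t$ and $w_t\in\mathcal A$, the step is short, so the expansion \eqref{taylor} applies to a local branch of the angle. We set $m_t=0$ when $w_t\notin\mathcal A$. If the run stays in $\mathcal A$, the angle changes at each late round by at most $-\eps^2h_t/2+m_t+O(h_t^2)$. These bounds sum to $-\infty$ almost surely, so $w_t$ winds infinitely many times. \qed

\subsection{Proof of Corollary~\ref{iff}}
For a regular strategy, $V$ is continuous. This includes a point where $\ell(w)=0$, since all gradients vanish there. Inequality \eqref{minty} then gives $V(w_\alpha)=0$, so a regular quasi-monotone strategy is convergent. The three cases of Theorem~\ref{main} cover all regular strategies, and both equivalences follow. \qed

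\subsection{Proof of Theorem~\ref{error}}
\paragraph{Part (a).}
Write $x=\ell(w_t)$, $\rho_t=\rho(x)\ge1/K$, $P_t=\Abs{w_t-w^\star}^2\le G^2/\mu^2$ and
\[
e_t=F(w_t)-F^\star-(K-1)\Gamma=p\cdot x-K\Gamma .
\]
For $x\neq0$ we have $\alpha(x)\cdot\ell(w^\star)\le\Pi(x)\Gamma\le K\rho_t\Gamma$. So \eqref{key} gives
\[
\pscal{V(w_t)}{w_t-w^\star}\ge\rho_te_t+\tfrac\mu2P_t ,
\]
which also holds trivially when $x=0$. On the event $\liminf e_t>0$, equation \eqref{taylor} would force $P_t\to-\infty$ almost surely. This proves the first claim.

For the second, let $s=t+\gamma$ and $Y_t=(s-1)(s-2)P_t\ge0$. Multiplying \eqref{dist} by $s(s-1)$ gives
\[
\Ex_tY_{t+1}\le Y_t-\tfrac4\mu(s-1)\rho_te_t+4C_0/\mu^2 .
\]
Let $T'$ be the smaller of $T$ and the first time at which $e_t\le0$. Summing up to this stopping time,
\[
\Ex\sum_{t<T'}(t+1)\rho_te_t\le\frac{\gamma^2G^2}{4\mu}+\frac{C_0T}\mu\le\frac{3C_0T}{2\mu}.
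\]
The sum is nonnegative. When $\min_{t<T}e_t>0$, it is at least $\frac12T^2\,\overline\rho\,\min_{t<T}e_t$. The bound follows.

\paragraph{Part (b).}
No $\alpha_j$ is identically $1$ on $X$, because $\alpha(x)\cdot x>0$ there. By analyticity, $\alpha(x)$ is not a vertex on a dense subset of $X^\circ$. Choose such an $x$ with $\Pi(x)/\rho(x)>K'$, and an index $j$ attaining $\Pi(x)$.

Let $y_j=\alpha(x)\cdot x/\alpha_j(x)$, and $y_i=0$ for $i\ne j$. The vector $b=y-x$ lies in $H_x$, with $b_j>0$ and $b_i<0$ for $i\ne j$. Put
\[
\phi(w)=\eps\big(w^2+\sqrt{w^2+\eps^4}-\eps^2\big).
\]
On $[-\eps,1]$ we have $|\phi'|\le3\eps$. So for small $\eps$, each $x_i+b_iw+\phi(w)$ is positive on this interval, and its derivative has the sign of $b_i$. Lemma~\ref{extend} gives an instance with $\ell(w)=x+wb+\phi(w)\one$ on $[-\eps,1]$. Its clients have no common minimizer, so $\Gamma>0$.

We have $V(0)=0$ and $V'(0)\ge b^\top Jb+1/\eps>0$. Moreover,
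\[
\Gamma\le p\cdot\ell(1)\le\frac{\alpha(x)\cdot x}{\Pi(x)}+2\eps,\qquad F(0)-F^\star+\Gamma=p\cdot x .
\]
Hence $F(0)-F^\star+\Gamma>K'\Gamma$ for small $\eps$. \qed

\subsection{Proof of Proposition~\ref{bulk}}
FedBulk$(K_0)$ has $\Abs{\alpha(x)}_\infty\le1/k(x)$ and $\alpha(x)\cdot x=\Abs x_1/(K_0k(x))$. So its error factor is at most $K_0$.

Now let $\alpha$ be any strategy with $K\le K_0$, and put $k'=1/\Abs{\alpha(x)}_\infty$. Then $\topk_{k'}(x)\ge k'\alpha(x)\cdot x\ge\Abs x_1/K_0$, so $k'\ge k(x)$. The function $k\mapsto\topk_k(x)$ is concave and vanishes at $0$. Therefore
\[
\alpha(x)\cdot x\le\topk_{k'}(x)/k'\le\topk_{k(x)}(x)/k(x),
\]
and the right side is the value achieved by FedBulk$(K_0)$.

For the last claim, let $x$ begin with $(4,3,2)$ and have tiny positive remaining coordinates. Near $x$, the weights of FedBulk are proportional to $(1,g,0,\dots,0)$, where $g=(\Abs x_1/2-x_1)/x_2$. For $u\in H_x$, this gives $u^\top Jv=u_2\,\partial_vg/(1+g)$. Take $u=(-g,1,0,\dots,0)$, and let $v$ be the third basis vector. Both lie in $H_x$, and $u^\top Jv>0$ while $v^\top Ju=v^\top Jv=0$. So FedBulk is twisted at $x$, and it is unstable in the direction $u-sv$ for large $s$. Theorem~\ref{main}(c) applies. \qed

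\subsection{Proof of Theorem~\ref{price}}
In this proof $k(x)$ refers to $K_0=2$. We write $\alpha^{\mathrm B}$ for the weights of FedBulk, and $b(x)=\alpha^{\mathrm B}(x)\cdot x=\Abs x_1/(2k(x))$.

\paragraph{Part (a).}
In FedSoftBulk, $a\cdot x$ decreases from $\Abs x_1$ to $0$ as $\tau$ runs over $(0,\infty)$, with nonzero derivative. So $\tau$ is unique, and the strategy is regular by the implicit function theorem. Since $a_i\le1$, we have $K\le4$.

The identity $\tau a_i=x_i(1-a_i)$ gives $\sum a_i=3\Abs x_1/(4\tau)$, so $\alpha(x)\cdot x=\tau/3$. As $k(x)\alpha_i^{\mathrm B}\le1$, Jensen's inequality gives
\[
\frac{\Abs x_1}4=\sum_i\frac{x_i^2}{x_i+\tau}\ge k(x)\frac{b(x)^2}{b(x)+\tau}=\frac{\Abs x_1}2\cdot\frac{b(x)}{b(x)+\tau}.
\]
Thus $\tau\ge b(x)$, and $S\le3$.

\paragraph{Part (b): two inequalities.}
The idea is to start with all the loss on one client, and to double the total $n$ times by adding ever larger groups of clients. A fast strategy must nearly ignore each new group, while an accurate one must end up nearly ignoring the first client. We show that neither kind of convergent strategy can do both.

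Let $D=\lceil32n^2S\rceil\le33n^2S$ and $\delta=1/(8n^2)$. Then $4S/D\le\delta$ and $K<2^{n-3}$. Suppose, for a contradiction, that $N\ge2D^n$. Choose disjoint sets of clients $A_0=\{1\},A_1,\dots,A_n$ with $|A_j|=D^j$. Let $u_j$ be the uniform probability vector on $A_j$. By the definition of $K$, we have $\alpha(x)\cdot x>0$ on $X$ and
\begin{equation}\label{acc}
\alpha_1(x)\Abs x_1\le K\,\alpha(x)\cdot x .
\end{equation}

Next, let $1\le j\le n$, let $y\in X$ be supported on $A_0\cup\dots\cup A_{j-1}$, and let $x=y+mu_j$ with $0\le m\le\Abs y_1$. The support of $y$ has at most $2D^{j-1}$ clients and carries at least half of the loss, so $k(x)\le2D^{j-1}$. Hence $\alpha(x)\cdot x\ge\Abs x_1/(4SD^{j-1})$. Since $\alpha(x)\cdot u_j\le D^{-j}$, we get
\[
(\Abs y_1+m)\,\alpha(x)\cdot u_j\le\delta\,\big(\alpha(x)\cdot y+m\,\alpha(x)\cdot u_j\big).
\]
As $\delta\le1$, this implies
\begin{equation}\label{fast}
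\Abs y_1\,\alpha(x)\cdot u_j\le\delta\,\alpha(x)\cdot y,\qquad 0<\alpha(x)\cdot x\le(1+\delta)\,\alpha(x)\cdot y .
\end{equation}

Define $z_j(\beta)=\beta u_0+\sum_{i=1}^j2^{i-1}u_i$, whose total loss is $2^j+\beta-1$. By Corollary~\ref{iff}, there are two cases to treat.

\paragraph{Part (b): the integrable case.}
The potential $U$ is nondecreasing in each coordinate. Write $z_j=z_j(1)$. For $c>0$, the first inequality in \eqref{fast} shows that $U$ is nondecreasing along the path
\[
s\mapsto c\big[(1+\delta s)z_{j-1}+(1-s)2^{j-1}u_j\big],\qquad 0\le s\le1 .
\]
So $U(cz_j)\le U(c(1+\delta)z_{j-1})$. Iterating, and using $(1+\delta)^n\le2$, we get $U(z_n)\le U(2u_0)$.

Now follow $x(s)=(1-s)z_n+4su_0$ for $0\le s\le\frac12$. Its velocity is a positive multiple of $4u_0-x(s)$, and $\Abs{x(s)}_1\ge2^{n-1}>4K$. By \eqref{acc}, $U$ strictly decreases along this path. Thus
\[
U(z_n)>U(z_n/2+2u_0)\ge U(2u_0),
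\]
a contradiction.

\paragraph{Part (b): the quasi-monotone case.}
There may be no potential, so we track the share of the first client,
\[
\omega(x)=\frac{\alpha_1(x)x_1}{\alpha(x)\cdot x}\in[0,1].
\]
Let $r=1/(2n)$. For $j=n,\dots,0$, we construct a point $x^{(j)}=c_jz_j(\beta_j)$ with $c_j>0$ such that
\[
\beta_j\ge2(1-r)^{n-j}\ge1,\qquad \omega(x^{(j)})\le\tfrac14+(n-j)r .
\]
We start from $x^{(n)}=z_n(2)$, for which \eqref{acc} gives $\omega\le2K/2^n<\frac14$.

Suppose that $x=x^{(j)}$ is given, with $j\ge1$. Write $x=y+mu_j$, where $y=c_jz_{j-1}(\beta_j)$ and $m=c_j2^{j-1}\le\Abs y_1$. Set
\[
\kappa=r\,\omega(x)+2\delta,\qquad x'=(1+\kappa)y-ry_1u_0 .
\]
Then $x'-x=\kappa y-ry_1u_0-mu_j$. By \eqref{fast},
\[
\alpha(x)\cdot(x'-x)\ge\big(\kappa-r\,\omega(x)(1+\delta)-\delta\big)\,\alpha(x)\cdot y
=\delta\,(1-r\,\omega(x))\,\alpha(x)\cdot y>0 .
\]
Quasi-monotonicity gives $\alpha(x')\cdot(x'-x)\ge0$, and hence $r\,\alpha_1(x')y_1\le\kappa\,\alpha(x')\cdot y$. We have $x'\ge(1+\kappa-r)y$ in every coordinate, with equality in the first. Therefore
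\[
\omega(x')\le\frac{\alpha_1(x')y_1}{\alpha(x')\cdot y}\le\frac\kappa r=\omega(x)+r .
\]
Also, $x'$ is a positive multiple of $z_{j-1}(\beta')$ with $\beta'\ge(1-r)\beta_j$. So we can take $x^{(j-1)}=x'$.

At the end, $\omega(x^{(0)})\le\frac34$. But $x^{(0)}$ is a multiple of $u_0$, so $\omega(x^{(0)})=1$. This contradiction proves (b).

\paragraph{Part (c).}
In FedScale$(\eps)$, the function $U$ is convex and homogeneous of degree one. The weights are rational functions with a positive denominator on $X$, and $\nabla U\cdot x=U>0$. So the strategy is regular and quasi-monotone. With $\one_A$ the indicator vector of $A$,
\[
\nabla U=\sum_Ac_A|A|^{-\eps}\one_A,\qquad c_A=(y_A/U)^{m-1}.
\]
H\"older's inequality gives $\sum_Ac_A\le2^{N/m}\le2$. Thus $\Abs{\nabla U}_\infty\le2$. Since $U\ge N^{-\eps}\Abs x_1$, we get $K\le2N^\eps$.

Let $k=\lceil k(x)\rceil$, so that $U\ge k^{-\eps}\topk_k(x)\ge k^{-\eps}\Abs x_1/2$. A set with $|A|>2^{1+1/\eps}k$ then has $y_A\le2^{-\eps}U$. By the choice of $m$, all such sets together contribute at most $1$ to $\Abs{\nabla U}_1=\sum_Ac_A|A|^{1-\eps}$. The other sets contribute at most $2\cdot2^{1/\eps}k^{1-\eps}$. Therefore
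\[
\alpha(x)\cdot x=\frac U{\Abs{\nabla U}_1}\ge\frac{\topk_k(x)/k}{3\cdot2^{1/\eps}}\ge\frac{b(x)}{6\cdot2^{1/\eps}} .
\]
The last step uses $k\le2k(x)$ when $k(x)\ge1$, and $\topk_1(x)=b(x)$ when $k(x)<1$.

\paragraph{The asymptotic value.}
For a convergent regular strategy, let $\Lambda=\log_2\max(K,S)$. Part (b) gives
\[
\log_2N\le1+(\Lambda+4)\big(\Lambda+\log_2(33(\Lambda+4)^2)\big),
\]
so $\Lambda\ge(1-o(1))\sqrt{\log_2N}$. Part (c) with $\eps=1/\sqrt{\log_2N}$ gives a convergent regular strategy with $\Lambda\le\sqrt{\log_2N}+3$. \qed

\subsection{Proof of Proposition~\ref{hybrid}}
All these strategies are regular. Write $[a]=\sum_ip_ia_i$, with products and functions taken coordinatewise, and let $Z=[\varphi]$. Differentiating \eqref{mix} gives
\begin{equation}\label{form}
u^\top Jv=\frac\theta{Z^2}\big(Z[\varphi'uv]-[\varphi u][\varphi'v]\big),\qquad
H_x=\{v:(1-\theta)[v]+\theta[\varphi v]/Z=0\}.
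\end{equation}
The antisymmetric part is a nonzero multiple of $[\varphi u][\varphi'v]-[\varphi v][\varphi'u]$. It is nonzero on $H_x$ whenever the vectors $\one,\varphi(x),\varphi'(x)$ are linearly independent. In (ii) and (iii), the functions $1,\varphi,\varphi'$ are linearly independent. As $N\ge3$, such an $x$ exists, so these hybrids are not integrable.

\paragraph{Case (i).}
The hybrid is the gradient of $(1-\theta)[x]+\frac\theta\beta\log[e^{\beta x}]$, or of $[x]$ if $\beta=0$. This function is convex for $\beta\ge0$. For $\beta<0$, take $x=\one$ and $v\ne0$ with $[v]=0$. Then \eqref{form} has the sign of $\varphi'(1)<0$, so the hybrid is unstable.

\paragraph{Case (ii).}
Here $\frac12\le\varphi'\le1$. Let $v\in H_x$. If $[\varphi v]=0$, then $v^\top Jv\ge0$. Otherwise, scale $v$ so that $[\varphi v]=Z$, which gives $[v]=-1$. Then $v^\top Jv$ has the sign of
\[
[\varphi'v(v-1)]\ge\tfrac12\big[(v-\tfrac12)^2\big]-\tfrac14\ge\tfrac98-\tfrac14>0 .
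\]
By Lemma~\ref{test}, the hybrid is quasi-monotone.

\paragraph{Case (iii).}
By Theorem~\ref{main}(c), it is enough to find an unstable point. For $q<0$, argue as in (i).

For $q>0$, put $y=c\one+x$. Both $H_x$ and the sign of \eqref{form} are unchanged when $y$ is scaled, so any positive vector $y$ may be used. Fix distinct positive $y_2,\dots,y_N$, and let $y_1\to0$.

If $q>1$, take $v_i=1+y_i$ for $i\ge2$, and choose $v_1$ so that $v\in H_x$. This $v_1$ stays bounded. With $M_s=\sum_{i\ge2}p_iy_i^s$, the bracket in \eqref{form} for $u=v$ tends to $q(M_q^2-M_{q-1}M_{q+1})$. This is negative by the strict Cauchy--Schwarz inequality.

If $0<q<1$, take $v_1=\frac12$ and $v_i=0$ for $i>3$. Solve $[y^qv]=Z$ and $[v]=-\theta/(1-\theta)$ for $v_2$ and $v_3$. Since $y_2\ne y_3$, the solution exists and stays bounded. Then $v\in H_x$, and $v^\top Jv$ has the sign of $[y^{q-1}v(v-1)]$, which tends to $-\infty$. \qed

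\end{document}
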